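# From Three Tiers to One Recursion: A Short Proof of the Weight Divergence Bound for Mobility-Aware Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Zheng, Wu and Chen base their client-edge association method for hierarchical federated learning (HFL) on an inequality for the distance between the federated and centralized models. It consists of the amplified previous distance, an upward and a downward label divergence, and a remainder. We prove this inequality in their model, with bounded and Lipschitz class gradients, by following a single number: the weighted mean distance from the clients to the centralized model. Aggregation cannot increase this number, and every gradient step obeys the same affine recursion. The proof uses no auxiliary trajectory, keeps the stated amplification factor, and makes the remainder unnecessary. The published statement leaves the two divergence coefficients unspecified, and we give explicit values. For an association that is fixed within each global round and has at least two access points, these are the smallest values for which the bound without remainder holds uniformly over client populations. With larger coefficients, the same argument covers re-association within a round.**

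***Index Terms*—Hierarchical federated learning, weight divergence, label skew, mobility, sharp constants.**

## I. Introduction

In HFL, clients train on their own data, edge access points (APs) average the client models, and a cloud server averages the edge models. When label distributions differ among clients, the result drifts away from the model that centralized training would produce. Theorem 1 of H. Liu et al. [1] bounds this drift by an edge-cloud (upward) and a client-edge (downward) divergence of label distributions. It is the central theorem of that work, since it supplies the objective of the association control problem.

Bounds of this kind are usually obtained tier by tier [2], [3], [4], [5], [6]. Reaching the inequality of [1] along that route meets three obstacles. (1) Several trajectories: client models, edge averages and the cloud average each need an estimate, and the estimates must be substituted into one another. (2) Unequal growth rates: the classical one-step estimate [2] gives every client its own amplification factor, whereas the target inequality uses the factor of the centralized loss. (3) Unmatched weights: the usual cancellation of gradients requires models and label distributions to be averaged with the same weights, and in [1] they are not.

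In this paper, we avoid all three by viewing each client step as a perturbed *centralized* step. All clients then share one growth rate, so their mean distance to the centralized model satisfies a closed recursion. Aggregations at both tiers can only lower this mean, and therefore drop out of the calculation.

Our contributions are the following:

- We prove the inequality of [1], under its assumptions, from one scalar recursion. The coefficients are explicit and no remainder is needed. The whole proof is in Section III-A.
- We extend the argument, with larger coefficients, to clients that change APs during a global round.
- For a fixed association with at least two APs, we show that the coefficients are optimal among those that do not depend on the client population.
- For a fixed association, we also show that the downward term can be traded for an explicit remainder, which vanishes when data sizes are equal and APs aggregate after every step.

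Section II gives the model and the target inequality, and Section III proves it. Section IV examines the strength of the bound. Section V compares the argument with earlier ones, and Section VI concludes.

## II. Preliminaries

This section recalls the training process, the association model and the inequality of [1]. Table I collects the symbols.

TABLE I
MAIN NOTATIONS

| Variable | Description |
|---|---|
| $n,\ m$ | numbers of clients and of edge APs |
| $I,\ E$ | steps per edge round, edge rounds per global round |
| $S_j,\ \rho_i$ | clients of AP $j$, weight of client $i$ in the cloud model |
| $d_i,\ \bar d_j,\ \hat d$ | label distributions of client $i$, AP $j$ and the cloud |
| $G_k,\ T_p$ | gradient of class $k$, gradient step under distribution $p$ |
| $u_j,\ v_j$ | upward and mean downward divergence at AP $j$ |
| $\Delta_g$ | weight divergence after global round $g$ |

### A. Federated Learning

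Client $i$ holds $a_i>0$ samples with label distribution $d_i$ over $c$ classes. Let $f_k(x,\omega)$ be the probability that the model $\omega$ assigns to class $k$ on input $x$. For a step size $\eta>0$ and a label distribution $p$, put

$$G_k(\omega)=\nabla_\omega\mathbb E_{x|y=k}[\log f_k(x,\omega)],\qquad T_p(\omega)=\omega-\eta\sum_{k=1}^c p(k)\,G_k(\omega). \tag{1}$$

We keep the sign convention of [1], which has no effect on the upper bounds.

In global round $g$, all clients start from the cloud model $\omega^{g-1}$, and client $i$ repeatedly applies $T_{d_i}$. After every $I$ steps, AP $j$ replaces the models of its client set $S_j$ by their arithmetic mean. After $E$ such edge rounds, the cloud takes the arithmetic mean $\omega^g$ of the $m$ edge models and sends it to every client. Thus client $i\in S_j$ has weight

$$\rho_i=\frac1{m|S_j|},\qquad\text{where}\quad\sum_{i=1}^n\rho_i=1 .$$

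The edge and cloud label distributions are

$$\bar d_j=\frac{\sum_{i\in S_j}a_id_i}{\sum_{i\in S_j}a_i},\qquad \hat d=\frac1n\sum_{i=1}^n d_i. \tag{2}$$

Centralized training applies $T_{\hat d}$ once per client step, so $\bar\omega^g=T_{\hat d}^{EI}(\bar\omega^{g-1})$. The weight divergence is $\Delta_g=\|\omega^g-\bar\omega^g\|$.

### B. Client Mobility Model

Mobility determines the set $\mathcal S_i$ of APs that client $i$ visits. The client uploads to exactly one AP $j\in\mathcal S_i$, which is recorded by $H_{i,j}=1$. Hence the sets $S_j=\{i:H_{i,j}=1\}$ partition the clients. They are nonempty, as the averages above require.

The inequality of [1] involves a single matrix $H$. Accordingly, except in Section III-B, $H$ is fixed within a global round and may change arbitrarily between rounds. Our bounds hold for each realized association, so the law of the trajectories is not needed. Write

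$$u_j=\|\hat d-\bar d_j\|_1,\qquad v_j=\frac1{|S_j|}\sum_{i\in S_j}\|d_i-\bar d_j\|_1 .$$

The upward and downward divergences of [1] are then

$$\mathcal U=\sum_{j=1}^m u_j,\qquad \mathcal D=\sum_{i=1}^n\sum_{j\in\mathcal S_i}H_{i,j}\|d_i-\bar d_j\|_1=\sum_{j=1}^m|S_j|\,v_j .$$

### C. Problem Formulation

Throughout, we use two assumptions of [1], for every class $k$ and all $\omega,\omega'$:

1) Bounded gradients: $\|G_k(\omega)\|\le\delta$.
2) Lipschitz gradients: $\|G_k(\omega)-G_k(\omega')\|\le\lambda_k\|\omega-\omega'\|$.

We need neither convexity nor a restriction on the step size. Set

$$\zeta=1+\eta\sum_k\hat d(k)\lambda_k,\qquad \gamma_i=1+\eta\sum_k d_i(k)\lambda_k .$$

The inequality to be proved [1, Theorem 1] is

$$\Delta_g\le\zeta^{EI}\Delta_{g-1}+\beta\,\mathcal U+\alpha\,\mathcal D+\eta\sum_{j=1}^m\Big(\sum_{l=1}^{EI}\zeta^l+\sum_{l=1}^{I}\gamma^l\Big)h_j(I). \tag{3}$$

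In [1], $\gamma$ denotes $\gamma_i$ with the index suppressed. We take $\gamma=\max_i\gamma_i$, although Theorem 1 below does not depend on this choice.

The main text of [1] gives no values for the weights $\alpha,\beta$ and does not define $h_j(I)$. Its proof is in an online supplement that was not available to us, so we do not claim to reproduce the expressions used there. A large enough remainder would make (3) trivial. We therefore prove (3) with remainder zero and the least uniform weights, and we also give an explicit remainder that works for arbitrary nonnegative weights.

## III. Weight Divergence Analysis

We first treat the setting of (3), and then allow clients to roam within a round. Both results use the constant

$$K=\frac{\eta\delta}{m}\sum_{l=0}^{EI-1}\zeta^l .$$

### A. Fixed Association Scenario

*Theorem 1:* Under assumptions 1) and 2), if the association is fixed during global round $g$, then

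$$\Delta_g\;\le\;\zeta^{EI}\Delta_{g-1}+K\sum_{j=1}^m(u_j+v_j)\;\le\;\zeta^{EI}\Delta_{g-1}+K\,\mathcal U+\frac K2\,\mathcal D. \tag{4}$$

In particular, (3) holds for all $\beta\ge K$, $\alpha\ge K/2$ and $h_j(I)\ge0$.

*Proof:* For label distributions $p$ and $q$, inserting $T_q(\omega)$ and using the two assumptions gives

$$\|T_p(\omega)-T_q(\omega')\|\le\eta\delta\|p-q\|_1+\Big(1+\eta\sum_k q(k)\lambda_k\Big)\|\omega-\omega'\|. \tag{5}$$

Let $\omega_i$ and $\bar\omega$ be the current client and centralized models, and consider

$$\Phi=\sum_{i=1}^n\rho_i\|\omega_i-\bar\omega\| .$$

At both ends of the round all clients hold the cloud model, so $\Phi$ starts at $\Delta_{g-1}$ and ends at $\Delta_g$.

An aggregation replaces the models in a set $S$ by their $\rho$-weighted mean, where $S$ is some $S_j$ or the set of all clients. The contribution of $S$ to $\Phi$ becomes $\|\sum_{i\in S}\rho_i(\omega_i-\bar\omega)\|$. By the triangle inequality, $\Phi$ does not increase.

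By (5) with $p=d_i$ and $q=\hat d$, a gradient step turns $\Phi$ into at most

$$\zeta\Phi+\eta\delta\sum_i\rho_i\|d_i-\hat d\|_1\;\le\;\zeta\Phi+\frac{\eta\delta}{m}\sum_j(u_j+v_j).$$

The round has $EI$ gradient steps, which gives the first inequality in (4). The second follows from $v_j\le|S_j|v_j/2$, which holds because $v_j=0$ when $|S_j|=1$. □

The decisive choice is $q=\hat d$ in (5). The opposite choice $q=d_i$ yields $\sum_i\rho_i\gamma_i\|\omega_i-\bar\omega\|$, which need not be at most $\zeta\Phi$.

If $\alpha,\beta\ge0$ are instead prescribed freely, as in the experiments of [1], then (3) holds with $h_j(I)=\delta(u_j+v_j)/m$. Indeed, since $\zeta\ge1$, the remainder in (3) is then at least $K\sum_j(u_j+v_j)$.

### B. Roaming Scenario

A client may also download from one AP and upload to another, so that its weight changes within the round. It then suffices to replace the mean by a maximum.

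*Theorem 2:* Keep assumptions 1) and 2). Let each edge aggregation give every client an arbitrary convex combination of the current client models, and let $\omega^g$ be a convex combination of the final client models. Then

$$\Delta_g\le\zeta^{EI}\Delta_{g-1}+mK(\mathcal U+\mathcal D),$$

where $\mathcal U$ and $\mathcal D$ may be computed from any one partition of the clients into nonempty sets $S_1,\dots,S_m$.

*Proof:* Take $\Phi=\max_i\|\omega_i-\bar\omega\|$. Balls are convex, so aggregation does not increase $\Phi$. By (5), a gradient step turns it into at most $\zeta\Phi+\eta\delta\max_i\|d_i-\hat d\|_1\le\zeta\Phi+\eta\delta(\mathcal U+\mathcal D)$. Iterate $EI$ times. □

## IV. Evaluation of the Bound

We return to a fixed association and ask how much the short argument gives away. Nothing in this section is used in the proof of Theorem 1.

### A. Optimality of the Coefficients

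*Theorem 3:* Fix $m\ge2$, $E,I\ge1$, $\eta,\delta>0$ and $\zeta>1$. Suppose that nonnegative numbers $A,B,C_2,C_3,\dots$ satisfy

$$\Delta_g\le A\,\Delta_{g-1}+B\,\mathcal U+\sum_{j:\,|S_j|\ge2}C_{|S_j|}\,v_j \tag{6}$$

on all two-class instances of Section II with these parameters and $\lambda_1=\lambda_2$, whatever the number of clients, their data, their association and the starting models. Then $A\ge\zeta^{EI}$, $B\ge K$, and $C_b\ge K$ for every $b\ge2$.

*Proof:* The instances are constructed in Appendix A. □

Taking $C_b=\alpha b$ shows that, for these parameters, (3) with $h_j=0$ holds on all instances exactly when $\beta\ge K$ and $\alpha\ge K/2$.

The conclusion extends to remainders $h_j(I)$ that are linear in the divergences $u_j$ and $v_j$. Any version of (3) that has the form (6), and is valid uniformly over client populations, follows from the first inequality in (4). This remains so if its coefficients are nondecreasing functions of $\gamma$. Indeed, the instances in Theorem 3 have $\gamma=\zeta$, while in general $\gamma\ge\frac1n\sum_i\gamma_i=\zeta$.

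### B. Impact of the Edge Aggregation Period

The instances of Theorem 3 exploit the unmatched weights in (2). When data sizes are equal, frequent edge aggregation suppresses the downward term, and the remainder in (3) can express this. Let $\tilde d_j=|S_j|^{-1}\sum_{i\in S_j}d_i$.

*Theorem 4:* Under the hypotheses of Theorem 1, inequality (3) holds for all $\alpha\ge0$ and $\beta\ge K$ with

$$h_j(I)=\frac\delta m\Big(\|\tilde d_j-\bar d_j\|_1+\frac{v_j}{I}\sum_{t=0}^{I-1}(\gamma^t-1)\Big). \tag{7}$$

*Proof:* Appendix B combines (5) with the gradient cancellation of S. Wang et al. [3]. □

If the clients of AP $j$ have equal data sizes, then $\tilde d_j=\bar d_j$ and $h_j(1)=0$. When this holds at every AP and $I=1$, only the upward divergence contributes new error to the bound.

## V. Related Works and Discussion

*Weight divergence in single-tier learning* was bounded in terms of label distributions by Zhao et al. [2]. Estimate (5) is their one-step estimate with the roles of the two distributions exchanged. Their version needs a gradient bound only along the centralized path, but its amplification factor is an average of powers of the $\gamma_i$. The exchange uses the uniform bound $\delta$, which [1] assumes, and yields the common factor $\zeta$. S. Wang et al. [3] bound each client's distance to a centralized path and feed the result into a second recursion for the average model. Theorem 4 adapts that argument, and Theorem 1 does without the second recursion.

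*Hierarchical aggregation* was analyzed in this style by L. Liu et al. [4], with one smoothness constant and a centralized path restarted in every global round. Mhaisen et al. [5] carry the argument of [2] over to client-edge assignment for $I=1$, with an amplification factor for each AP. The terms upward and downward divergence come from Jiayi Wang et al. [8]. The bias caused by unmatched weights, which drives Theorem 3, is a form of the objective inconsistency studied by Jianyu Wang et al. [9].

*Mobility* is covered by Chen et al. [6], [7], whose argument is the closest to ours. The proof in [6] compares three kinds of models with a restarted centralized path: client models, virtual edge averages and a virtual cloud average. It uses one lemma for each, the cloud recursion having three cases, and then combines them. Their client-level estimate is a geometric sum of the same kind as ours. Their bound assumes matched weights and a common smoothness constant, so it does not directly give (3).

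Perturbed Lipschitz recursions and convexity of the norm are standard tools, and the maximum used in Theorem 2 is a familiar device from consensus algorithms. The simplification lies in applying them to $\Phi$ with the common rate $\zeta$. One recursion then replaces the separate estimates for the tiers, with no virtual average, no gradient cancellation and no nested induction over edge rounds. With matched weights, the cancellation used in [2]–[7] can give smaller bounds than (4), and Theorem 4 recovers it only at the edge tier. We do not address the guarantees for the association algorithms in [1, Theorems 2 and 3].

## VI. Conclusion

For bounded and Lipschitz class gradients, the weight divergence inequality of [1] follows from one recursion for the mean distance between the clients and the centralized model. When the association is fixed within a round, it holds without remainder for $\beta=K$ and $\alpha=K/2$. With at least two APs, neither value can be lowered uniformly over client populations. Under re-association within a round, the same argument gives $\alpha=\beta=mK$.

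## Appendix A: Proof of Theorem 3

*The losses.* Let $\omega$ be a scalar and put $\lambda_1=\lambda_2=\lambda=(\zeta-1)/\eta$. Choose $0<\delta'<\delta$, and set $r=(\delta-\delta')/\lambda$ and $K'=K\delta'/\delta$. On $[-r,r]$ define

$$G_1(\omega)=-\delta'-\lambda\omega,\qquad G_2(\omega)=\delta'-\lambda\omega .$$

Outside this interval, let each function return to zero with slope $\pm\lambda$ and then stay at zero. Both assumptions hold.

These functions have the form (1). Each $G_k$ has compact support, so it has a primitive $\ell_k$ that is negative everywhere. Let the feature equal the label, set $f_k(k,\omega)=e^{\ell_k(\omega)}$, and give the remaining probability to the other class.

*The dynamics.* Take $d_i=\big(\frac{1+s_i}2,\frac{1-s_i}2\big)$ with $\sum_is_i=0$. The $\ell_1$ distance between two distributions of this form is the absolute difference of their parameters. On $[-r,r]$,

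$$T_{d_i}(\omega)=\zeta\omega+\eta\delta's_i,\qquad T_{\hat d}(\omega)=\zeta\omega .$$

Start the centralized model at $0$, where it stays. Fix a rational $\epsilon\in(0,1)$ with $\epsilon(\zeta^{EI}+mK)\le r$. If $|\omega^{g-1}|\le\epsilon$ and all $|s_i|\le\epsilon$, then no model leaves $[-r,r]$ during the round. Since aggregation preserves $\sum_i\rho_i\omega_i$,

$$\omega^g=\zeta^{EI}\omega^{g-1}+K'\sum_{j=1}^m\frac1{|S_j|}\sum_{i\in S_j}s_i. \tag{8}$$

*The instances.* Taking all $s_i=0$ and $\omega^{g-1}=\epsilon$ gives $A\ge\zeta^{EI}$.

Next take $\omega^{g-1}=0$ and integers $N>b\ge1$, with the following association:

- AP 1 has one client with $s_i=\epsilon$, and $b-1$ clients with $s_i=0$.
- AP 2 has $N$ clients with $s_i=-\epsilon/N$.
- Every other AP has one client with $s_i=0$.

Give the $b-1$ clients of AP 1 with $s_i=0$ the data size $Na$, and all other clients the size $a$. Here $a$ is chosen so that all class counts are integers. Then $\bar d_1$ has parameter $\sigma=\epsilon/(1+(b-1)N)$. By (8) and the definitions,

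$$\Delta_g=K'\epsilon\Big(\frac1b-\frac1N\Big),\qquad \mathcal U=\sigma+\frac\epsilon N,\qquad v_1=\frac{\epsilon+(b-2)\sigma}{b},\qquad v_j=0\quad(j\ge2).$$

Let $N\to\infty$ in (6). For $b=1$ we have $\sigma=\epsilon$, so $B\ge K'$. For $b\ge2$ we have $\sigma\to0$, so $C_b\ge K'$. Finally let $\delta'\to\delta$. □

## Appendix B: Proof of Theorem 4

Fix AP $j$ and an edge round in which its clients start from the model $z$. For $0\le t\le I$, put

$$\omega_i^t=T_{d_i}^t(z),\qquad z^t=\frac1{|S_j|}\sum_{i\in S_j}\omega_i^t,\qquad y^t=T_{\bar d_j}^t(z).$$

Iterating (5) with $p=\bar d_j$ and $q=d_i$ gives $\|\omega_i^t-y^t\|\le\eta\delta\|d_i-\bar d_j\|_1\sum_{l<t}\gamma^l$. Hence

$$(\gamma-1)\|\omega_i^t-y^t\|\le\eta\delta(\gamma^t-1)\|d_i-\bar d_j\|_1. \tag{9}$$

The update rules give

$$z^{t+1}-y^{t+1}=z^t-y^t-\frac{\eta}{|S_j|}\sum_{i\in S_j}\sum_k d_i(k)\big[G_k(\omega_i^t)-G_k(y^t)\big]-\eta\sum_k\big[\tilde d_j(k)-\bar d_j(k)\big]G_k(y^t).$$

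By assumption 2) and (9), the term with the double sum has norm at most $\eta\delta(\gamma^t-1)v_j$. By assumption 1), the last term has norm at most $\eta\delta\|\tilde d_j-\bar d_j\|_1$. Summing over $t<I$ and using (7), we obtain $\|z^I-y^I\|\le\eta mI\,h_j(I)$.

Let $e_s$ be the distance from the model of AP $j$ to the centralized model after $s$ edge rounds, so that $e_0=\Delta_{g-1}$. Comparing $y^t$ with the centralized model by (5), with $p=\bar d_j$ and $q=\hat d$, yields

$$e_{s+1}\le\zeta^Ie_s+\eta\delta\,u_j\sum_{l=0}^{I-1}\zeta^l+\eta mI\,h_j(I).$$

Therefore

$$e_E\le\zeta^{EI}\Delta_{g-1}+mKu_j+\eta m\,h_j(I)\,I\sum_{s=0}^{E-1}\zeta^{sI}.$$

Since $\zeta\ge1$, we have $I\sum_{s<E}\zeta^{sI}\le\sum_{l=1}^{EI}\zeta^l$. Moreover, $\Delta_g$ is at most the mean of $e_E$ over the $m$ APs. Thus

$$\Delta_g\le\zeta^{EI}\Delta_{g-1}+K\,\mathcal U+\eta\sum_{j=1}^m\Big(\sum_{l=1}^{EI}\zeta^l\Big)h_j(I).$$

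This implies (3), because $\beta\ge K$ and the other terms of (3) are nonnegative. □
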